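# Feasibility problems with time-varying oracles: the deterministic memory/query-complexity tradeoff and an exponential gain from randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many separation queries an algorithm with $M$ bits of memory needs to find a point of a convex set that lies in the unit ball of $\mathbb R^d$ and contains an $\epsilon$-ball. As in the recent lower bound of Yu and Blanchard, the oracle may answer the same query differently on different rounds. Throughout, $d$ exceeds a universal constant.

We prove that deterministic algorithms need $d^{-O(1)}2^{-O(M/d^2)}\epsilon^{-2}$ queries *at every accuracy*. In fixed dimension, the bound of Yu and Blanchard is only polylogarithmic in $1/\epsilon$. Together with a matching algorithm, this shows that the memory needed to succeed deterministically in $T$ queries is $\Theta(d\log\frac1\epsilon+d^2\log\frac1{\epsilon^2T})$ whenever $(Cd\log\frac1\epsilon)^2\le T\le d^{-30}\epsilon^{-2}$.

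Randomness changes the answer exponentially. For $\epsilon\le2^{-d^3}$ and $\delta\in[\frac12,1]$, we give a randomized algorithm with $O(d^{1+\delta}\log\frac1\epsilon)$ bits that makes $(\log\frac1\epsilon)^{O(d^{(1-\delta)/2})}$ queries, even if the oracle adapts to its queries. Up to a constant, this exponent is the square root of that of recursive cutting planes, which moreover need a time-consistent oracle.

## 1 Introduction

In the *feasibility problem*, a convex set $Q$ is hidden in the unit ball of $\mathbb R^d$ and is promised to contain a ball of radius $\epsilon$. A learner must find a point of $Q$ by querying a separation oracle.

For $\epsilon\le1/\sqrt d$ there are two classical solutions. Cutting-plane methods make the optimal $O(d\log\frac1\epsilon)$ queries [NY83, Vai96] and store $O(d^2\log\frac1\epsilon)$ bits. Gradient descent stores $O(d\log\frac1\epsilon)$ bits and makes $O(\epsilon^{-2})$ queries. Woodworth and Srebro [WS19] asked, in the setting of convex optimization, what lies between them.

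**Tradeoffs at medium accuracy.** Marsden, Sharan, Sidford and Valiant [MSSV22] showed that optimal memory and optimal query complexity are incompatible. Their bound was strengthened in [BZJ23a, CP23, MNS26]. For feasibility, Blanchard [Bla24] proved that algorithms with nearly linear memory need nearly $\epsilon^{-2}$ queries, provided that $\epsilon\ge e^{-d^{o(1)}}$. His construction spends new dimensions on each new scale, so it runs out of room as $\epsilon\to0$.

**The high-accuracy regime.** There was good reason to expect this limitation. With $O(d^{1+\delta}\log\frac1\epsilon)$ bits, the deterministic recursive cutting-plane method of Blanchard, Zhang and Jaillet [BZJ23b] makes only $(d\log\frac1\epsilon)^{O(d^{1-\delta})}$ queries. For $\epsilon\le e^{-d}$, Yu and Blanchard [YB26] proved a lower bound of the same shape, $(d\log\frac1\epsilon)^{\widetilde\Omega(d^{(1-\delta)/8})}$. The two results suggest that, at high accuracy, low memory costs only a dimension-dependent power of $\log\frac1\epsilon$.

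However, they concern different oracles. The algorithm assumes *time-consistency*: a repeated query receives the same answer. The lower bound lets the answers vary from round to round. This leaves a basic question.

> *When the oracle may vary in time, does a low-memory algorithm converge like gradient descent or like a cutting-plane method?*

**Our contribution.** The answer depends on whether the algorithm is randomized. Our main result shows that deterministic algorithms gain nothing from the high-accuracy regime.

**Theorem 1.** *There is a universal constant $c>0$ such that, for all sufficiently large $d$ and all $\epsilon\in(0,1)$, every deterministic $M$-bit algorithm for the feasibility problem makes at least*
$$c\,d^{-14}\,2^{-600M/d^2}\,\epsilon^{-2}$$
*queries on some instance. The oracle of this instance is non-adaptive but depends on the round.*

With $d^{1+\delta}\log\frac1\epsilon$ bits, the bound is $c\,d^{-14}\epsilon^{-2+600/d^{1-\delta}}$, however small $\epsilon$ is. Hence the guarantee of [BZJ23b] cannot be achieved deterministically without time-consistency. The form of the dependence on $M$ is also correct.

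**Theorem 2.** *For $d\ge2$ and every integer $1\le b\le\log\frac1\epsilon$, there is a deterministic algorithm with $O(d^2(b+\log d)+d\log\frac1\epsilon)$ bits that makes at most $8\cdot4^{-b}\epsilon^{-2}+O(d^2(b+\log d)^2)$ queries against any adaptive oracle.*

**Corollary 1.** *Let $d$ be sufficiently large and $(Cd\log\frac1\epsilon)^2\le T\le d^{-30}\epsilon^{-2}$, for a universal constant $C$. The least memory with which a deterministic algorithm succeeds in $T$ queries against all time-varying oracles is*
$$\Theta\Big(d\log\frac1\epsilon+d^2\log\frac1{\epsilon^2T}\Big).$$

Thus each halving of the query count of gradient descent costs $\Theta(d^2)$ bits on average. Randomized algorithms escape this tradeoff.

**Theorem 3.** *Let $d$ be sufficiently large, $\epsilon\le2^{-d^3}$ and $\delta\in[\frac12,1]$. There is a randomized algorithm with $O(d^{1+\delta}\log\frac1\epsilon)$ bits that, against any adaptive oracle, succeeds with probability at least $2/3$ within $(\log\frac1\epsilon)^{O(d^{(1-\delta)/2})}$ queries.*

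For example, with $O(d^{3/2}\log\frac1\epsilon)$ bits and $\epsilon\le2^{-d^3}$, deterministic algorithms need $\epsilon^{-2+O(1/\sqrt d)}$ queries, while $(\log\frac1\epsilon)^{O(d^{1/4})}$ randomized queries suffice.

Theorem 3 also shows that the exponent in [YB26] cannot be raised to $d^{1-\delta}$ for randomized algorithms. We do not close the gap between $d^{(1-\delta)/8}$ and $d^{(1-\delta)/2}$, and the theorem does not cover $\delta<\frac12$.

**Problem setup.** We use the model of [MSSV22, YB26]. On round $t$ the algorithm computes a query $x_t$ in the unit ball from its state $\sigma_t\in\{0,1\}^M$. If $x_t\in Q$, it has succeeded. Otherwise it receives a vector $g_t$ with $g_t^\top(q-x_t)<0$ for all $q\in Q$, and computes $\sigma_{t+1}$ from $(\sigma_t,x_t,g_t)$.

Only the memory kept between rounds is counted. A randomized algorithm may use fresh randomness on every round. An *adaptive* oracle sees all queries and answers so far, but not the algorithm's memory or coins. In Theorem 1, the algorithm's maps may also depend on $t$.

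**Organization.** Section 2 explains the ideas and their origins. Section 3 gives the construction for Theorem 1 and states its main steps, which are proved in Section 4. Sections 5 and 6 present the two algorithms.

## 2 Technical overview

**A run with no margin.** Write points as $(x',x'')$ and draw a random matrix $A$. Every vector $(A^\top v,-v)$ is orthogonal to the graph $\{x''=Ax'\}$. An oracle can answer with such vectors forever, choosing $v$ so that the cut passes through the query. Points of the graph satisfy all these cuts, but with zero margin. The task is to create a margin of $\epsilon$.

**Obtaining the margin from forgotten information.** A memory state can determine $A^\top v$ accurately for only a few independent directions $v$. The oracle knows the state of a deterministic algorithm, so it can choose $v$ elsewhere. A related choice is made with the marked subspaces of [MNS26].

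We need more than unpredictability. For a random vector $a$, we show that the conditional law of $Aa$ has a *smooth density* in the direction $v$. Shifting the target $(a,Aa)$ by about $\pm\epsilon v$ then creates the margin and barely changes its law. The signs are random, so first-order changes cancel and each round costs about $\epsilon^2$. The same dimensions are reused on every round.

To obtain smoothness, we split each posterior into pieces that are well spread in their own ellipsoid. This is a geometric analogue of the decompositions in [Raz16, GPW17]. We then apply Kaufman's Fourier method for projections [Kau68, PS00].

**The randomized algorithm.** The recursion has two kinds of inner call. One freezes $d/\kappa$ coordinates, as in [BZJ23b]. The other shrinks the search radius by the factor $\epsilon^{1/\kappa}$. The depth is therefore $O(\kappa)$. Each level stores matrices of side $O(d/\kappa)$, with only $O(\frac1\kappa\log\frac1\epsilon)$ bits per entry. This is the source of the square root.

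Calls of the first kind confine the target near a flat of dimension about $d/\kappa$. A level cannot afford to store this flat. It keeps a secret linear fingerprint instead, in the spirit of memory checking [BEGKN94], and derives a new flat whenever it needs one. If the fingerprints agree, the new flat can replace the old one. If they disagree, the discrepancy is itself a new constraint.

**Notations.** Logarithms are in base 2. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes universal constants. Sections 5 and 6 each use their own notation.

## 3 Proof of the main result

### 3.1 Construction of the reference run

Fix a deterministic algorithm that always succeeds within $T$ queries. We may assume $\epsilon\le d^{-7}$ and $T\le\epsilon^{-2}$, since otherwise Theorem 1 is immediate. The algorithm has at most $T2^M$ possible queries, and they must meet every $\epsilon$-ball inside the unit ball. Hence $T2^M\ge(2\epsilon)^{-d}$, which gives
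$$2^M\ge\epsilon^{-d/2}.\tag{3.1}$$
Set
$$k=\lfloor d/20\rfloor,\quad n=d-k,\quad\gamma=7d\epsilon,\quad\theta=2^{-M}\epsilon^d,\quad\Lambda=4\,\theta^{-100/d^2}.$$
Let $\mu$ be the uniform distribution on the Frobenius unit ball of $\mathbb R^{k\times n}$.

**Definition 1 (Spread matrices).** A random matrix $Z\in\mathbb R^{k\times(n+1)}$ is *spread* if $\|Z\|_F\le1$ and, for all unit vectors $e\in\mathbb R^k$, all $b\in\mathbb R^{n+1}$ and all $\rho>0$,
$$\mathbb P(\|Z^\top e-b\|\le\rho)\le2(2\sqrt k\,\rho)^{n/2}.$$

**Lemma 1 (Decomposition).** *Let $\nu$ be a measure on matrices $W=(A,w)\in\mathbb R^{k\times(n+1)}$. Suppose that $\nu$ is supported in a Frobenius ball of radius 2 and that its $A$-marginal is at most $\mu$. Then all but $\theta$ of its mass is covered by finitely many disjoint Borel sets, each with an invertible $H\in\mathbb R^{k\times k}$ and a matrix $W_0$ such that:*

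1. *$H(W-W_0)$ is spread when $W$ is drawn from $\nu$ conditioned on the set;*
2. *at least three singular values of $H$ are at most $\Lambda$.*

We now define a random *reference run* of the algorithm. Its answers need not be consistent with any feasible set. Draw $A\sim\mu$, put $w_1=0$, and partition $\mathbb R^k$ into cubes of side $\epsilon/d$. On round $t\le T$, write the query as $x_t=(x_t',x_t'')\in\mathbb R^n\times\mathbb R^k$ and proceed as follows.

1. Let $r_t=x_t''-Ax_t'$. The *label* of the round consists of $\sigma_t$ and the two cubes containing $w_t$ and $r_t$.
2. For each label, apply Lemma 1 to the law of $W_t=(A,w_t)$ restricted to that label. This splits the label into *regular pieces* and one *leftover piece*.
3. For each piece $c$, fix a unit vector $v_c$ orthogonal to the centers of its two cubes. If $c$ is regular, with matrix $H_c$, also require $\|H_cv_c\|\le\Lambda$. Part 2 of Lemma 1 makes this possible.
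4. Let $c$ be the piece that occurred, and draw an independent uniform sign $\zeta_t$. Put $w_{t+1}=w_t+\gamma\zeta_tv_c$. Answer with the vector $g_t$ obtained by rounding $g_t^*=\zeta_t(A^\top v_c,-v_c)$ to a fixed grid, with error at most $\epsilon$.

There are finitely many pieces and answers, so all these variables are measurable. Since $\|w_t\|\le7d/\epsilon$ and $\|r_t\|\le2$, a round has at most $2^M\epsilon^{-6k}$ labels. Its leftover pieces therefore have total probability at most $\epsilon^{d-6k}\le\epsilon^2$.

Call $\tilde a=(a,a_0)\in\mathbb R^n\times\mathbb R$ *admissible* if $\|\tilde a\|\le\frac12$, $a\neq0$ and $a_0\ge1/d$. For such a vector, define
$$Y_t=W_t\tilde a=Aa+a_0w_t.$$
For $\|y\|\le\frac12$, let $Q_y$ be the ball of radius $\epsilon$ around $(a,y)$. It lies in the unit ball.

**Lemma 2 (Validity for a moving target).** *If $\tilde a$ is admissible and $\|Y_{t+1}\|\le\frac12$, then $g_t$ separates $x_t$ from $Q_{Y_{t+1}}$.*

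### 3.2 General proof strategy

The target in Lemma 2 moves on every round. We will replace it by a fixed target, at a cost measured as follows.

**Definition 2 (Roughness).** For an integrable $p\ge0$ on $\mathbb R^k$ and $h\in\mathbb R^k$, put $p_\pm(y)=p(y\mp h)$ and
$$\mathcal R(p,h)=\int|p_++p_--2p|+\int\frac{(p_+-p_-)^2}{p_++p_-}.$$
Here and below, a fraction with denominator zero is zero.

Since $w_t$ takes finitely many values and $Aa$ has a density, $Y_t$ has a density on every event. For a piece $c$ of round $t$, let $p_c$ be the density of $Y_t$ restricted to $c$, so that $\int p_c=\mathbb P(c)$. Put $h_c=a_0\gamma v_c$.

**Proposition 1 (Fixing the target).** *Suppose that $\tilde a$ is admissible and*
$$T\epsilon^2+\sum_{t\le T}\ \sum_{c\text{ regular in round }t}\mathcal R(p_c,h_c)<\tfrac12 .$$
*Then, for some $\|y\|\le\frac12$, there is a run of the algorithm whose first $T$ queries all receive valid separating hyperplanes for $Q_y$.*

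The remaining ingredient bounds the roughness of a spread matrix applied to a random vector.

**Lemma 3 (Smooth projections).** *Fix the law of a spread matrix $Z$. There is a measurable function $\tau:\mathbb R^{n+1}\to[0,\infty]$ with $\mathbb E\,\tau(\tilde a)\le Cd^{12}$ for $\tilde a\sim\mathcal N(0,I/(64d))$, and with the following property. For every fixed $\tilde a$ with $\|\tilde a\|\le\frac12$ and $\tau(\tilde a)<\infty$, the vector $Z\tilde a$ has a density $p$, and $\mathcal R(p,h)\le\tau(\tilde a)\|h\|^2$ for all $h$.*

## 4 Missing proofs for Section 3

### 4.1 Validity of the answers: Proof of Lemma 2

Let $u=(a,Y_{t+1})$ and $v=v_c$. Since $v$ is orthogonal to the centers of the two cubes, $|v^\top w_t|\le\epsilon$ and $|v^\top r_t|\le\epsilon$. Hence
$$g_t^{*\top}(u-x_t)=-a_0\zeta_tv^\top w_{t+1}+\zeta_tv^\top r_t\le-a_0\gamma+2\epsilon\le-5\epsilon.$$
Replacing $u$ by any point within distance $\epsilon$ adds at most $\sqrt2\,\epsilon$. Replacing $g_t^*$ by $g_t$ then adds at most $2\epsilon$. The result is still negative. ∎

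### 4.2 Proof of Lemma 1

We choose the sets one at a time. Let $\nu'$ be the part of $\nu$ that is not yet covered, and suppose that its mass exceeds $\theta$. For an invertible $H$, let
$$\mathcal B(H,W_0)=\{W:\|H(W-W_0)\|_F\le1\},$$
and give this set the *score* $\nu'(\mathcal B(H,W_0))\,|\det H|^{n/2}$.

The bound on the $A$-marginal gives $\nu'(\mathcal B(H,W_0))\le\min\{1,|\det H|^{-n}\}$. So each score is at most $\min\{1,|\det H|^{-n/2}\}$. The supporting ball, for which $H=I/2$, has score at least $\theta2^{-kn/2}$.

Choose $(H,W_0)$ whose score is at least half the supremum. The next set is the uncovered part of $\mathcal B(H,W_0)$. By the preceding bounds,
$$|\det H|\le2^k(2/\theta)^{2/n},\tag{4.1}$$
and the new set has mass at least $\theta^22^{-kn-2}$. The procedure therefore stops after finitely many steps.

Let $Z=H(W-W_0)$ on this set. Given $e$, $b$ and $\rho$, put
$$G=\sqrt{1-1/k}\,(I-ee^\top)+\frac1{\sqrt k\,\rho}\,ee^\top,\qquad\text{so that}\qquad\det G\ge\frac1{2\sqrt k\,\rho}.$$
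If $\|Z\|_F\le1$ and $\|Z^\top e-b\|\le\rho$, then $\|G(Z-eb^\top)\|_F^2\le(1-1/k)+1/k=1$. So this event lies in $\mathcal B(GH,W_0+H^{-1}eb^\top)$, whose score is at most twice the chosen score. Its conditional probability is thus at most $2(\det G)^{-n/2}$. This proves part 1.

For part 2, let $s$ be the smallest singular value of $H$, and choose a unit vector $e$ with $\|H^\top e\|=s$. Then $Z^\top e$ always lies in one ball of radius $2s$. Part 1 gives $1\le2(4\sqrt k\,s)^{n/2}$, so $s\ge1/(8\sqrt k)$. By (4.1), the third smallest singular value $s_3$ satisfies
$$s_3^{\,k-2}\le64k\,2^k(2/\theta)^{2/n}.$$
For large $d$ we have $n(k-2)\ge d^2/50$, and so $s_3\le\Lambda$. ∎

### 4.3 Smoothness of projections: Proof of Lemma 3

**Fourier decay.** Let $\hat p_{\tilde a}$ be the characteristic function of $Z\tilde a$, and let $Z'$ be an independent copy of $Z$. For $\xi\ne0$, put $X=\|(Z-Z')^\top\xi\|/\|\xi\|$. Averaging over the Gaussian vector $\tilde a$ gives
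$$\mathbb E|\hat p_{\tilde a}(\xi)|^2=\mathbb E\,e^{-\|\xi\|^2X^2/(128d)}=\int_0^\infty e^{-s}\,\mathbb P\Big(X\le\frac{\sqrt{128ds}}{\|\xi\|}\Big)ds.$$
We apply Definition 1 conditionally on $Z'$ and use $\Gamma(n/4+1)\le(n/4)^{n/4}$. This yields
$$\mathbb E|\hat p_{\tilde a}(\xi)|^2\le2\Big(\frac{128kdn}{\|\xi\|^2}\Big)^{n/4}\le2\Big(\frac{d^2}{\|\xi\|}\Big)^{n/2}.$$

Let $R=d^4$ and $\tau_0(\tilde a)=\int_{\|\xi\|\ge R}\|\xi\|^3|\hat p_{\tilde a}(\xi)|\,d\xi$. The area of the unit sphere is bounded over all dimensions, and $k+3\le n/8$. Hence
$$\mathbb E\,\tau_0\le Cd^{n/2}R^{k+3-n/4}\le C.$$

**A third derivative.** Suppose $\tau_0(\tilde a)<\infty$ and $\|\tilde a\|\le\frac12$. Then $Z\tilde a$ has a $C^3$ density $p$. It is supported in the ball of radius $\frac12$, whose volume is at most 1.

Fix a Schwartz function $\chi$ on $\mathbb R$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$. For a unit vector $v$, let $\bar p(y)=\int p(y-sv/R)\chi(s)\,ds$. Then $\|\partial_v^3\bar p\|_1\le R^3\|\chi'''\|_1$. The Fourier transform of $p-\bar p$ vanishes for $\|\xi\|\le R$ and is bounded in modulus by $|\hat p_{\tilde a}|$. So $\|\partial_v^3(p-\bar p)\|_\infty\le\tau_0$. Integrating over the support of $p$, we obtain
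$$\|\partial_v^3p\|_1\le CR^3+\tau_0.\tag{4.2}$$

**Roughness.** Let $v=h/\|h\|$, let $f$ be the restriction of $p$ to a line parallel to $v$, and put $m=\int|f'''|$. Then $|f''|\le m$, so $|f_++f_--2f|\le m\|h\|^2$.

Since $0\le f(t)+sf'(t)+ms^2/2$ for all $s$, we have Glaeser's inequality $f'^2\le2mf$. Thus $\sqrt f$ is $\sqrt{m/2}$-Lipschitz, and
$$\frac{(f_+-f_-)^2}{f_++f_-}\le2\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le4m\|h\|^2.$$
On the line, the two integrands of $\mathcal R$ are supported on sets of length at most 3 and 2. Integrating over all lines gives $\mathcal R(p,h)\le11\|h\|^2\|\partial_v^3p\|_1$. By (4.2), we may take $\tau=11(CR^3+\tau_0)$. ∎

### 4.4 Fixing the target: Proof of Proposition 1

Let $p_t(\sigma,y)$ be the joint density of $(\sigma_t,Y_t)$. In round $t$, let $p_{c,\zeta,g}(y)$ be the joint density of the piece, the sign, the answer and $Y_{t+1}$. A piece $c$ determines the current state $\sigma(c)$, and the pair $(c,g)$ determines the next state $\sigma'(c,g)$. Almost everywhere,
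$$p_t(\sigma,\cdot)=\sum_{\sigma(c)=\sigma}p_c,\qquad\sum_gp_{c,\zeta,g}(y)=\tfrac12p_c(y-\zeta h_c),\qquad p_{t+1}(\sigma,\cdot)=\sum_{\sigma'(c,g)=\sigma}p_{c,\zeta,g}.$$
By Lemma 2, we may take $p_{c,\zeta,g}(y)=0$ whenever $\|y\|\le\frac12$ and $g$ does not separate the query of $\sigma(c)$ from $Q_y$. We may also take $p_1(\sigma,y)=0$ unless $\sigma$ is the initial state and $\|y\|\le\frac12$.

We define a second family of densities, in which $y$ stays fixed. Put $q_1=p_1$ and
$$q_c=q_t(\sigma(c),\cdot)\,\frac{p_c}{p_t(\sigma(c),\cdot)},\qquad q_{c,\zeta,g}(y)=q_c(y)\,\frac{p_{c,\zeta,g}(y)}{p_c(y-\zeta h_c)},\qquad q_{t+1}(\sigma,\cdot)=\sum_{\sigma'(c,g)=\sigma}q_{c,\zeta,g}.$$
By induction, if $q_t(\sigma,y)>0$, then $\|y\|\le\frac12$ and some sequence of $t-1$ valid separating hyperplanes for $Q_y$ leads the algorithm to $\sigma$. It therefore suffices to show that $q_{T+1}\not\equiv0$.

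Let $\phi(q,p)=qp/(q+p)$. This function is concave and homogeneous of degree one, hence superadditive. Put
$$\Phi_t=\sum_\sigma\int\phi\big(q_t(\sigma,y),p_t(\sigma,y)\big)\,dy,$$
so that $\Phi_1=\frac12$. Homogeneity gives $\Phi_t=\sum_c\int\phi(q_c,p_c)$. Superadditivity followed by homogeneity gives
$$\Phi_{t+1}\ge\sum_{c,\zeta,g}\int\phi(q_{c,\zeta,g},p_{c,\zeta,g})=\sum_c\frac12\sum_{\zeta=\pm1}\int\phi\big(q_c(y),p_c(y-\zeta h_c)\big)\,dy.$$

For numbers $q,p_+,p_-\ge0$, write $m=(p_++p_-)/2$ and $\Delta=(p_+-p_-)/2$. Then
$$\phi(q,m)-\frac{\phi(q,p_+)+\phi(q,p_-)}2=\frac{q^2\Delta^2}{(q+m)(q+p_+)(q+p_-)}\le\frac{\Delta^2}m.$$
Also $|\phi(q,p)-\phi(q,m)|\le|p-m|$. So a regular piece contributes at most $\mathcal R(p_c,h_c)$ to $\Phi_t-\Phi_{t+1}$. A leftover piece contributes at most $\mathbb P(c)$, because $0\le\phi(q,p)\le p$. Summing over the rounds and using the hypothesis gives $\Phi_{T+1}>0$. ∎

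### 4.5 Putting things together

*Proof of Theorem 1.* On a regular piece $c$, the spread matrix $Z=H_c(W_t-W_0)$ satisfies $Z\tilde a=H_c(Y_t-W_0\tilde a)$. Roughness is invariant under affine changes of variable and is homogeneous of degree one in the density. Let $\tau_c$ be the function given by Lemma 3 for this piece. For admissible $\tilde a$,
$$\mathcal R(p_c,h_c)\le\mathbb P(c)\,\tau_c(\tilde a)\,\|H_ch_c\|^2\le\mathbb P(c)\,\tau_c(\tilde a)\,\Lambda^2\gamma^2.$$

The reference run does not depend on $\tilde a$. For large $d$, a vector $\tilde a\sim\mathcal N(0,I/(64d))$ is admissible with probability at least $\frac14$. So for some admissible $\tilde a$, the left side of the hypothesis of Proposition 1 is at most $CTd^{14}\Lambda^2\epsilon^2$.

Suppose that this is less than $\frac12$, and take the run given by Proposition 1. On round $t$, let the oracle answer the $t$-th query of that run with its $t$-th answer. Let it answer all other queries in any valid way. This non-adaptive oracle for $Q_y$ prevents success within $T$ queries, a contradiction.

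Hence $T\ge(2Cd^{14}\Lambda^2\epsilon^2)^{-1}$. By (3.1) we have $\theta\ge2^{-3M}$, so $\Lambda^2\le16\cdot2^{600M/d^2}$. ∎

## 5 A matching deterministic algorithm

The algorithm uses a rank-one update like those of the online Newton method [HAK07] and the rescaled perceptron [DV08]. It skips the update in directions that are already thin.

*Proof of Theorem 2.* Let $u$ be the center of an $\epsilon$-ball in $Q$. Put $\alpha=2^b\epsilon$ and $\eta=1/\lceil Cd(b+\log d)\rceil$, for a large constant $C$. Start with $x=0$ and $H=I$.

At each step, obtain a unit vector $g$ with $g^\top(x-u)\ge\epsilon$. If $\|x\|\le1$, it comes from the oracle. Otherwise take $g=x/\|x\|$. Let $s=(g^\top H^{-1}g)^{1/2}$ and $\hat g=g/s$.

- If $s<2^{-b}$, make a *gradient step*: $x\gets x-\alpha H^{-1}\hat g$.
- Otherwise make a *rescaling step*: $x\gets x-\eta H^{-1}\hat g$, and then $H\gets H+\eta\hat g\hat g^\top$.

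Let $\Psi=(x-u)^\top H(x-u)$ and $\gamma=\hat g^\top(x-u)$, so that $\epsilon/s\le\gamma\le\sqrt\Psi$. Initially $\Psi\le1$. A gradient step changes $\Psi$ by $-2\alpha\gamma+\alpha^2\le-\alpha^2$. While $\Psi\le4$, a rescaling step changes it by
$$-2\eta\gamma+\eta^2+\eta(\gamma-\eta)^2\le2\eta^2.$$

After a rescaling step, round $H$ to a grid matrix between $H$ and $H+\frac{\eta^2}{10}I$. Since $H\succeq I$, this adds at most $\eta^2/2$ to $\Psi$. After every step, round $x$ so that $\Psi$ grows by at most $\frac12\min\{\alpha^2,\eta^2\}$. Then $\Psi\le4$ holds through the first $\eta^{-2}$ rescaling steps.

After that many rescaling steps we would have $\det H\ge(1+\eta)^{\eta^{-2}}\ge2^{1/\eta}$ and $\|H\|\le3\cdot4^b/\eta$. These bounds are incompatible when $C$ is large. So there are fewer than $\eta^{-2}$ rescaling steps, and hence at most $8/\alpha^2$ gradient steps. Each entry of $H$ needs $O(b+\log d)$ bits, and each entry of $x$ needs $O(\log(d/\epsilon))$ bits. ∎

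*Proof of Corollary 1.* Theorem 1 and $T\le d^{-30}\epsilon^{-2}$ give $2^{600M/d^2}\ge(\epsilon^2T)^{-1/2}$. Together with (3.1), this is the lower bound. For the upper bound, use Theorem 2 with $b=\lceil\frac12\log(16/(\epsilon^2T))\rceil$. ∎

## 6 The randomized algorithm

Set
$$L=\lceil\log\tfrac1\epsilon\rceil,\quad\kappa=\lfloor d^{(1-\delta)/2}\rfloor,\quad k=\lceil d/\kappa\rceil,\quad\ell=\lceil L/\kappa\rceil,\quad\lambda=2^{-\ell},\quad D=2^{\lceil\sqrt\ell\rceil}.$$
Since $L\ge d^3$ and $\kappa\le d^{1/4}$, for large $d$ we have
$$d^{O(d)}L^{O(\kappa^2)}\le D^{1/2}\qquad\text{and}\qquad D^{O(d)}\le\lambda^{-1/2}.$$

Call an event *rare* if its probability is at most $L^{-300\kappa}$. The algorithm gives up if a loop or a stored matrix exceeds its stated bound. Its memory and query bounds therefore always hold.

### 6.1 Calls, probes and certificates

Let $u$ be the center of an $\epsilon$-ball in $Q$. A *call* has input $(x,V,r)$, where $x\in\mathbb R^d$, $V\subseteq[d]$ and $r>0$. A *witness* for the call is a pair $(z,y)$, with $z=(w,\omega)\in\mathbb R^d\times\mathbb R$ and $y\in\mathbb R^V$, such that
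$$u=x+w+ry,\qquad\|y\|\le1+\omega.$$
Unless one of its queries succeeds, the call must *finish* by producing a linear form $\mathrm{out}$ with $\mathrm{out}(z)>0$ for every witness.

The algorithm is the call $(0,[d],1)$. This call has the witness $z=0$, $y=u$, so it cannot finish correctly. Barring errors, one of its queries must therefore succeed.

**Base case.** Suppose that $V=\emptyset$ or $r\le\epsilon/4$. Obtain a cut at $x$ as in Section 5. Round it to a vector $g$ with $O(L)$ bits per entry, $\|g\|\le1$ and $g^\top(x-u)\ge\epsilon/2$. Return $\mathrm{out}(z)=-g^\top w+r\omega$, omitting the last term if $V=\emptyset$. This form is at least $\epsilon/4$ on every witness.

**Probes.** Forms in $z$ are not kept in full. A call receives a list of *probes* in $\mathbb R^{d+1}$. To store or return a form means to store or return its values at the probes. No decision of the call uses these values. This gives the following property.

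> **(P)** The queries of a call, and the form it produces, do not depend on its probes.

**Precision.** The matrices and coefficients that a call knows explicitly, and the inverses it computes, will be bounded by $\lambda^{-C_0}$. We round them to multiples of $\lambda^{C_1}$, where the constant $C_1$ is large in terms of $C_0$. This perturbs each identity below by less than $\lambda^{13}$, which Lemma 4 absorbs.

Each time a form is stored, it is multiplied by an independent uniform factor from $[1,1+\lambda^{C_1}]$. These factors are part of the definition of the forms. Lemma 8 uses them to show that, barring rare events, all returned values have relative error at most $L^{-10}$.

**Definition 3 (Certificates).** For an affine map $F$ of $y$, write $[F]\le t$ if the call holds linear maps $\Pi,\Gamma$ of $z$ such that, for every witness,
$$\|F(y)+\Pi z\|\le t+\Gamma z.$$

Initially $[y]\le1$ and $[1]\le1$. If $[1]\le\frac12$, the call can finish with $\mathrm{out}=\Gamma-\Pi$. We use the next rule throughout without further mention.

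**Lemma 4 (Combining certificates).** *Suppose that $[F_i]\le t_i$ for at most $d$ indices $i$, and that $t_i$, the coefficients of $F_i$ and the matrices $G_i$ are bounded by $\lambda^{-C_0}$. All dimensions are $O(d)$. If the coefficients of $F$ are within $\lambda^{13}$ of those of $\sum_iG_iF_i$, then*
$$[F]\le(1+\lambda)\sum_i\|G_i\|t_i+2\lambda^{12}.$$
*The new certificate can be accumulated one term at a time.*

*Proof.* Take $\Pi=\sum G_i\Pi_i$ and $\Gamma z=(1+\lambda)\sum\|G_i\|\Gamma_iz+\lambda^{12}\omega$. For a witness, let $\Sigma=\sum\|G_i\|(t_i+\Gamma_iz)$.

The right side of the required inequality equals $(1+\lambda)\Sigma+\lambda^{12}(2+\omega)$. Since $1+\|y\|\le2+\omega$, the left side is at most $\Sigma+\frac12\lambda^{12}(2+\omega)$. The terms that make up $\Pi z$ and $\Gamma z$ have norms totalling at most $3\Sigma+\lambda^{-O(C_0)}(2+\omega)$. For large $C_1$, the slack therefore covers the random factors. ∎

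### 6.2 Finding a slab

Let $\eta\in\mathbb R^m$ be an affine function of $y$, with $m\le k$ and $[\eta]\le2$. A *slab of width $t$* is a certificate $[f^\top\eta-b]\le t$ with $\|f\|=1$ and $|b|\le10$. We will use the following observation.

> **(S)** Suppose $[f^\top\eta-b]\le t$, where $\|f\|^2+b^2=1$ and $\lambda^{10}\le t\le\lambda$. If $\|f\|\ge\frac1{10}$, we obtain a slab of width $11t$. Otherwise $[1]\le\frac12$, and the call finishes.

We maintain an ellipsoid $(c,K)$ with $[K^{-1}(\eta-c)]\le1$, starting from $(0,4I)$. For a witness, write this certificate as $\|X\|\le h$, where
$$X=K^{-1}(\eta-c)+\Pi z,\qquad h=1+\Gamma z.$$

A *lift* is a procedure that supplies an inner call and a linear map $J$. For every witness, $J(z,X)$ must be the first component of a witness of the inner call. The inner probes are $J(z,0)$ for each current probe $z$, and $J(0,\xi)$ for some integer *test vectors* $\xi\in\mathbb R^m$. A lift may interrupt the search, but its decisions must not depend on the test vectors.

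**Lemma 5.** *Given a lift, and barring rare events and interruptions, we finish the call or obtain a slab of width $11\lambda^{10}$. This uses the lift at most $L^{23}$ times, each time with at most $300\kappa+2$ test vectors.*

*Proof.* Let $\beta=1/(10d)$. We first obtain a unit vector $a$ and a form $\rho$ such that every witness satisfies
$$G:=\rho(z)+a^\top X+\beta h\ge0.\tag{6.1}$$

**Obtaining a cut.** Draw $\xi_0$ uniformly from $\{\pm e_1,\dots,\pm e_m\}$, and use the lift $N=L^{20}$ times. Write the $t$-th inner form as $\mathrm{out}_t(J_t(z,\xi))=\rho_t(z)+a_t^\top\xi$. Every witness satisfies
$$\rho_t(z)+a_t^\top X>0.\tag{6.2}$$
The test vectors of the $t$-th use are $\xi_0$, a uniformly random basis vector $e_{j_t}$, and $300\kappa$ independent uniform vectors from $\{1,\dots,L\}^m$. By (P), the vectors $a_t$ are independent of all of them.

A uniform vector $\xi\in\{1,\dots,L\}^m$ has $|a_t^\top\xi|<\|a_t\|_\infty/2$ with probability at most $1/L$. Let $n_t$ be the largest absolute value returned for these $300\kappa$ vectors, rounded up to a power of two if it is nonzero. Barring rare events,
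$$\|a_t\|/L\le n_t\le L^2\|a_t\|.$$
If $n_t=0$, then $a_t=0$, and we finish with $\mathrm{out}=\rho_t$. We do the same if $m=0$.

Otherwise, let $\chi_t$ be the indicator of $a_t^\top\xi_0>0$, and put
$$\bar a=\frac1N\sum_t\frac{\chi_t}{n_t}a_t,\qquad\tilde a=\frac mN\sum_t\frac{\chi_t}{n_t}(a_t^\top e_{j_t})\,e_{j_t},\qquad\bar\rho=\frac1N\sum_t\frac{\chi_t\psi_t}{n_t}\rho_t.$$
Here the $\psi_t$ are further independent factors, uniform in $[1,1+L^{-10}]$. The call accumulates $\tilde a$ and $\bar\rho$ from the returned values.

By Hoeffding's inequality, $\|\tilde a-\bar a\|\le L^{-6}$, barring rare events. The random factors change each weight in $\bar\rho$ by a relative amount of at most $2L^{-10}$. So (6.2) gives $\bar\rho(z)+\tilde a^\top X\ge-2L^{-6}h$.

The average of $\bar a^\top\xi_0$ over the $2m$ choices of $\xi_0$ is
$$\frac1{2mN}\sum_t\frac{\|a_t\|_1}{n_t}\ge2L^{-3}.$$
Hence at least one choice gives $\|\bar a\|\ge2L^{-3}$. We repeat the batch until $\|\tilde a\|\ge L^{-3}$. Barring rare events, $L$ batches suffice. Dividing by $\|\tilde a\|$ gives (6.1).

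**Updating the ellipsoid.** From $\|X\|\le h$ we get $\|X-\beta ha\|\le(1+\beta^2/2)h-\beta a^\top X$. Since $G\ge0$,
$$\|X+\beta(G-h)a\|\le(1+\tfrac32\beta^2)h+\beta\rho(z).$$
Separating the terms that are linear in $z$, this is a certificate
$$\big[(I+\beta aa^\top)K^{-1}(\eta-c)-\beta(1-\beta)a\big]\le1+\tfrac32\beta^2.$$
We may therefore pass to the ellipsoid
$$K'=(1+3\beta^2)K(I+\beta aa^\top)^{-1},\qquad c'=c+\beta(1-\beta)K(I+\beta aa^\top)^{-1}a,$$
which satisfies $|\det K'|\le e^{-\beta/2}|\det K|$.

View each coordinate of $K^{-1}(\eta-c)$ as an affine function of $\eta$. Stop when one of them has a coefficient vector, including the constant term, of norm at least $2\lambda^{-10}$. Normalize it and apply (S).

By the determinant bound, this happens within $O(d^2\ell)\le L^2$ updates. Until then $\|K\|\le4(1+3\beta^2)^{O(d^2\ell)}=\lambda^{-O(1)}$. The stopping rule gives bounds of the same form for $\|K^{-1}\|$ and $\|c\|$. ∎

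### 6.3 Deriving a flat

Let $B\subseteq V$ have size $k$, and take $\eta=y_B$. Then $y_B=c+K(X-\Pi z)$. So we have a lift that freezes $B$: the inner call is $(x+rc,V\setminus B,r)$, and
$$J(z,\xi)=(w+rK(\xi-\Pi z),\ \omega).$$
The inner probes are determined exactly by values already in memory. Lemma 5 thus gives a slab on any $k$ coordinates. We combine such slabs by Gaussian elimination, in what we call a *pass*.

**Lemma 6.** *Barring rare events, a pass either finishes the call or determines a set $B\subseteq V$ of size $\min\{|V|,k-1\}$ and an affine map $U:\mathbb R^B\to\mathbb R^V$. This map satisfies $U(p)_B=p$ and has coefficients at most $D$.*

*Given a matrix $S$ with $O(k)$ rows and $\|S\|\le3D$, the pass returns $B$, the map $SU$, and a certificate*
$$[Sy-SU(y_B)]\le D^3\lambda^{10}.$$
*Its decisions do not depend on $S$. Besides $S$, it keeps $O(k^2)$ explicit numbers and $O(k)$ forms.*

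*Proof.* If $|V|<k$, take $B=V$ and let $U$ be the identity. Otherwise, start with the first $k-1$ coordinates in $B$.

At step $t$, add the next coordinate of $V$ to $B$, and find a slab $[f_t^\top y-b_t]\le11\lambda^{10}$ with $f_t$ supported on $B$. Remove from $B$ an index $i_t$ that maximizes $|f_{t,i}|$, and put
$$P_t(y)=y-\frac{f_t^\top y-b_t}{f_{t,i_t}}\,e_{i_t}.$$
By induction, $P_1\circ\dots\circ P_t$ does not depend on the removed coordinates, and it leaves all other coordinates unchanged. Its coefficients are at most $d^{O(d)}$. The final composition therefore has the form $U(y_B)$.

Write $M_t$ for the linear part of $P_1\circ\dots\circ P_{t-1}$. Telescoping gives
$$Sy-SU(y_B)=\sum_t\frac{SM_te_{i_t}}{f_{t,i_t}}\,(f_t^\top y-b_t),$$
so the certificate can be accumulated one slab at a time.

In $S(P_1\circ\dots\circ P_t)$, the columns of removed coordinates vanish. The columns of coordinates not yet added are those of $S$. So only $k$ columns and the constant term need to be stored. ∎

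### 6.4 Searching inside the flat

A *fingerprint* is a $2k\times|V|$ standard Gaussian matrix, rounded to multiples of $D^{-2}$. Barring a rare event, its norm is at most $D$.

A call that is not a base case proceeds in *epochs*. An epoch starts with:

- a fingerprint $S$ that has not yet influenced any decision;
- the output $B_0$, $SU_0$ of an earlier pass, with its certificate;
- a symmetric $W\succeq\lambda^9I$ and a point $c_0$ with $[W^{-1}(y_{B_0}-c_0)]\le1$.

For the first epoch, we run one pass and take $W=I$ and $c_0=0$.

At the start of an epoch, draw the next fingerprint $S'$. Let $\eta$ be the component of $W^{-1}(y_{B_0}-c_0)$ in the span of the eigenvectors of $W$ with eigenvalue at least $\lambda^7$. Identify this span with $\mathbb R^m$, and put $p(\eta)=c_0+W\eta$. Then
$$[\eta]\le2,\qquad[y_{B_0}-p(\eta)]\le2\lambda^7.$$
The epoch runs Lemma 5 on $\eta$ with the following lift.

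**Reading one coordinate.** For each $i\in V$ in turn, run a new pass with the stacked matrix $(S;S';e_i^\top)$. Let $B$ and $U$ be its set and map. Lemma 7 will show that, barring rare events,
$$\|Sv\|\ge\|v\|/D\quad\text{for all }v\in\operatorname{span}(\operatorname{im}U-\operatorname{im}U_0).\tag{6.3}$$
In that case the linear part $A$ of $SU$ is injective, and its pseudoinverse satisfies $\|A^+\|\le D$.

Let $T(p)=A^+(SU_0(p)-SU(0))$. This affine map has coefficients at most $D^{O(1)}$. The two passes give $[SU(y_B)-SU_0(y_{B_0})]\le D^{O(1)}\lambda^{10}$. Applying $A^+$ and $I-AA^+$, we get
$$[y_B-T(y_{B_0})]\le\lambda^9,\qquad[SU(T(y_{B_0}))-SU_0(y_{B_0})]\le\lambda^9.\tag{6.4}$$

Put $R=U\circ T\circ p$ and $R^0=U_0\circ p$. The call knows the affine maps $S(R-R^0)$ and $R_i$. Combining the certificates above gives
$$[S(R-R^0)(\eta)]\le\lambda^6/2,\qquad[y_i-R_i(\eta)]\le\lambda^6.$$

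Now *test* whether some coordinate of $S(R-R^0)$ has a coefficient vector of norm at least $\lambda^5$. If so, normalize it, apply (S) with $t=\lambda$, and interrupt Lemma 5.

If not, (6.3) shows that the coefficients of $R$ and $R^0$ differ by at most $\lambda^4$. Add independent uniform noise from $[-\lambda^2,\lambda^2]$ to the coefficients of $R_i$, and round. The resulting function $\widetilde R_i$ satisfies $[y_i-\widetilde R_i(\eta)]\le d\lambda^2$. Let $\Pi_i,\Gamma_i$ be the forms of this certificate, and put $h_i=d\lambda^2+\Gamma_iz$.

**The inner call.** Let $\widetilde R$ have coordinates $\widetilde R_i$, and let $E$ be its linear part, with rows $E_i$. Let $\Delta$ have coordinates $\Delta_i=E_iK\Pi+\Pi_i$. The inner call is $(x+r\widetilde R(c),V,\lambda r)$, and
$$J(z,\xi)=(w+rEK\xi-r\Delta z,\ \omega'),\qquad\omega'=\frac2\lambda\sum_i\Gamma_iz+\frac{\Gamma z+\omega}8.$$
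After reading coordinate $i$, we keep $\widetilde R_i(c)$, the numbers $E_iK\xi$ for the test vectors, and the form $\Delta_i$. We also update the sum defining $\omega'$, and then discard $\widetilde R_i$. The numbers $\widetilde R_i(c)$ and $E_iK\xi$ have $O(\ell)$ bits and are kept exactly.

To check that this is a lift, take a witness and define $y'$ by
$$\lambda y'=y-\widetilde R(c)-EKX+\Delta z.$$
The pair $(J(z,X),y')$ satisfies the equation required of an inner witness. Since $\eta=c+K(X-\Pi z)$, we have $|\lambda y_i'|\le h_i$. Moreover,
$$1+\omega'\ge\frac2\lambda\sum_ih_i+\frac{h+2+\omega}8.$$
So $\|y'\|\le1+\omega'$. Each term of $\Delta z$ and $\omega'$ is at most $\lambda^{-O(1)}(\sum_ih_i+h+2+\omega)$ in absolute value. The slack therefore also covers the random factors.

**Ending the epoch.** Unless the call finishes, the epoch produces a slab $[f^\top\eta-b]\le11\lambda$. Put
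$$W'=13\,W\big(I-(1-\lambda)ff^\top\big),\qquad c_0'=c_0+bWf.$$
Then $[W'^{-1}(y_{B_0}-c_0')]\le1$. Since $f$ lies in the span of the eigenvectors with eigenvalue at least $\lambda^7$, all singular values of $W'$ are at least $\lambda^9$.

Take $B$, $U$ and $T$ from the most recent pass, and let $T_0$ be the linear part of $T$. Set
$$W_1=3\big(T_0W'W'^\top T_0^\top+\lambda^{18}I\big)^{1/2}.$$
By (6.4), $[W_1^{-1}(y_B-T(c_0'))]\le1$. The next epoch starts from $S'$, $B$, $S'U$, $W_1$ and $T(c_0')$.

**Lemma 7.** *Barring rare events, (6.3) holds in every pass of every epoch, and the call completes at most $18k$ epochs.*

*Proof.* Condition on all decisions and queries before an epoch. Its fingerprint $S$ is independent of them.

Consider an idealized epoch that skips the tests and adds the noise to $R^0_i$ instead of $R_i$. Its inner centers and its probes $J(0,\xi)$ do not involve $S$. By (P) and Lemma 6, all its decisions and all its maps $U$ are independent of $S$.

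The span in (6.3) has dimension at most $2k$. A $q\times q$ standard Gaussian matrix has a singular value below $t$ with probability at most $q^{3/2}t$. Indeed, some row must then lie within $\sqrt q\,t$ of the span of the others. So a failure of (6.3) in a given idealized pass is rare.

Now couple the real epoch with the idealized one. While they agree, (6.3) holds and the test does not interrupt, the coefficients of $R_i$ and $R_i^0$ differ by at most $\lambda^4$. Each noisy coefficient can then be made equal in the two epochs, except with probability at most $\lambda^2$. The fingerprint affects the real decisions in no other way until the epoch ends. Barring rare events, every real pass is therefore also an idealized pass. This proves the first claim.

For the second claim, each singular value of $W_1$ is at most $D^{O(1)}$ times the corresponding singular value of $W'$. Hence
$$\det W_1\le D^{O(k)}\lambda\det W\le\sqrt\lambda\,\det W.$$
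The determinant starts at 1 and is always at least $\lambda^{9k}$, so at most $18k$ epochs are completed. Each epoch multiplies $1+\|W\|+\|c_0\|$ by at most $D^{O(1)}$, so this quantity stays below $1/\lambda$. ∎

### 6.5 Precision and resources

Values of forms are kept in floating point, with mantissas of $(C_1+2)\ell$ bits. The random factors prevent harmful cancellation.

**Lemma 8.** *Barring rare events, every value returned by a call has relative error at most $L^{-10}$.*

*Proof.* Fix a call and one of its probes. Condition on its decisions and on the forms produced by its inner calls. These are independent of the call's own random factors $\psi_1,\dots,\psi_{N'}$. Here $N'\le L^{O(1)}$, and $\psi_i$ is uniform on an interval of length $\alpha_i\in\{\lambda^{C_1},L^{-10}\}$.

The exact output is a multilinear polynomial $P(\psi)$. Suppose that the inner calls return values with relative error at most $e$. Every rounding error and every inner error can be absorbed into the adjacent factor. So the computed output equals $P(\psi')$, where $|\psi_i'-\psi_i|\le\vartheta\alpha_i$ and $\vartheta=\lambda+3L^{10}e$. If $P\equiv0$, the output is exact.

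Otherwise, as a function of $\psi_i$, the ratio $\partial_iP/P$ is zero or has the form $1/(\psi_i-s)$. Hence $\mathbb E_{\psi_i}|\alpha_i\partial_iP/P|^{1/2}\le3$. For $i\in I$, the ratio $\partial_IP/\partial_iP$ does not involve $\psi_i$. By induction on $|I|$,
$$\mathbb E\,\Big|\frac{\partial_IP}P\prod_{i\in I}\alpha_i\Big|^{1/2}\le3^{|I|}.$$
Expanding $P$ around $\psi$ gives
$$\mathbb E\,\sup_{\psi'}\Big|\frac{P(\psi')}{P(\psi)}-1\Big|^{1/2}\le(1+3\sqrt\vartheta)^{N'}-1.$$

If $e\le\sqrt\lambda$, the right side is at most $6N'\sqrt\vartheta$. By Markov's inequality, the relative error is then at most $L^{O(\kappa)}(\lambda+e)$, barring a rare event. Base calls are exact, and the recursion has depth $O(\kappa)$. So every error is at most $L^{O(\kappa^2)}\lambda\le\sqrt\lambda\le L^{-10}$. ∎

*Proof of Theorem 3.* **Queries.** An inner call either removes $k$ coordinates from $V$ or multiplies $r$ by $\lambda$. The depth is therefore at most $2\kappa+1$. By Lemmas 5–7, each call makes at most
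$$dL^{23}+(18k+1)L^{23}(1+d^2L^{23})\le L^{50}$$
inner calls. So there are at most $L^{150\kappa}$ queries.

**Success.** The analysis excludes at most $L^{250\kappa}$ rare events in total. With probability at least $2/3$, none occurs. Then every call either finishes correctly or makes a successful query. The top call cannot finish correctly, so the algorithm succeeds.

**Memory.** We first bound the floating-point exponents. Every coefficient applied to a probe is a dyadic number with $O(L)$ digits, except for $1/n_t$. That coefficient comes from an inner call on a probe with $O(L)$ digits. By induction, a call $j$ levels above the base lengthens the binary expansions it handles by at most $L^{O(j+1)}$ digits. So an exponent needs $O(\kappa\log L)\le\ell$ bits.

Each active call stores:

- its input, in $O(dL)$ bits;
- its explicit matrices, test vectors and two fingerprints, in $O(k^2\ell)$ bits;
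- $O(d)$ numbers of $O(\ell)$ bits for each probe or test vector.

Each level adds $O(\kappa)$ probes, so a call has $O(\kappa^2)$ of them. Summing over the $O(\kappa)$ active calls, the memory is
$$O\Big(\frac{d^2L}{\kappa^2}+\kappa^2dL\Big).$$
Since $\kappa\le d^{1/4}$, the first term dominates, and it is $O(d^{1+\delta}\log\frac1\epsilon)$. ∎

## References

[BEGKN94] M. Blum, W. Evans, P. Gemmell, S. Kannan and M. Naor. Checking the correctness of memories. *Algorithmica*, 1994.

[Bla24] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

[BZJ23a] M. Blanchard, J. Zhang and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. arXiv:2302.04963.

[BZJ23b] M. Blanchard, J. Zhang and P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096.

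[CP23] X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. *FOCS*, 2023.

[DV08] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 2008.

[GPW17] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[HAK07] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[Kau68] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.

[MNS26] M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.

[MSSV22] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.

[NY83] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

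[PS00] Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal*, 2000.

[Raz16] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[Vai96] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

[WS19] B. Woodworth and N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. arXiv:1907.00762.

[YB26] J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.
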